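# THE DUPIN INDICATRICES OF A TYPICAL CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex functions, second order epi derivatives, Dupin indicatrix, normal curvature, umbilical points, Baire category.

## 1. INTRODUCTION

The curvature of a nonsmooth convex surface can be described in two ways. The older one, going back to Busemann and Feller [1], treats each normal section separately. For the graph of a convex function $f$ on $\mathbb{R}^d$, it amounts to taking the pointwise limit $q^\#$, as $t\to0^+$, of

$$\Delta_t(h)=\Delta_{f,x,y^*,t}(h)=\frac{f(x+th)-f(x)-t\langle y^*,h\rangle}{t^2},\qquad y^*\in\partial f(x),\tag{1.1}$$

and it leads to the *pointwise indicatrix* $\mathrm{Ind}^\#=\{q^\#\le\frac12\}$. The other one uses the epi limit $q$ of (1.1), which is Rockafellar's second epi derivative. Noll [2] proved that $q$ exists exactly when the *Dupin indicatrix* Ind studied by Hiriart-Urruty and Seeger [3] exists. He also constructed examples in which $q$ and $q^\#$ both exist and differ (see [2, 4]), and he regarded these as somewhat pathological.

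We ask whether this behaviour is really exceptional. Which indicatrices of the two kinds does a typical convex function have, and where do they agree? Here "typical" and "most" are meant in the sense of Baire category.

Much is known about the normal sections of most convex surfaces. These surfaces are of class $C^1$ (Klee [5]). Zamfirescu [6] showed that, at each point and in each tangent direction, the lower curvature is $0$ or the upper curvature is $\infty$. So a curvature which exists is $0$ or $\infty$, and it is $0$ almost everywhere. He also found points with infinite curvature in some direction [7]. Adiprasito [8] found points with infinite curvature in all directions, and Schneider [9] proved that their spherical image has full measure. These results do not decide whether the values $0$ and $\infty$ can occur together at a point where all curvatures exist. One might expect so, since most convex surfaces are extremely close to polytopes, which have faces of every dimension.

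We show that the two indicatrices give opposite answers. For most convex $f:\mathbb{R}^d\to\mathbb{R}$, the following hold.

(A) Wherever the pointwise indicatrix exists, it is $\{0\}$ or $\mathbb{R}^d$.

(B) Wherever the Dupin indicatrix exists, it is a linear subspace. Each dimension occurs on a subset of positive $d$-dimensional measure of the graph of $\partial f$.

(C) The pairs $(\mathrm{Ind},\mathrm{Ind}^\#)$ which occur are exactly $(\mathbb{R}^d,\mathbb{R}^d)$ and $(L,\{0\})$, where $L$ runs through all proper linear subspaces. Each pair occurs at a dense set of points.

For any convex function, $q=q^\#$ is automatic when Ind is $\{0\}$ or $\mathbb{R}^d$. For a typical one, it thus fails at *every* other point where $q$ exists. Statement (A) also carries over to closed surfaces: on most convex surfaces, every point having a curvature in all tangent directions is umbilical.

The main step is theorem 3.1, which links the curvatures in different directions at the same point. It says that if one normal section has finite upper curvature on both sides of the point, then all lower curvatures vanish there. Simple approximation by polyhedral functions does not give this, because of the directions along their edges. We use instead an iterated corrugation, in the manner of Nash [10], which forces every line along an edge to meet a large curvature at some small scale.

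## 2. SECOND DERIVATIVES AND CATEGORY

Let $\mathcal C$ be the space of convex functions $f:\mathbb{R}^d\to\mathbb{R}$ with the topology of uniform convergence on compact sets. It is completely metrizable. A property holds for *most* $f$ if it holds on a dense $G_\delta$ subset. The polyhedral functions, i.e. the finite maxima of affine functions, are dense in $\mathcal C$. By mollifying them we see that the set $\mathcal D$ of smooth convex functions with bounded derivatives of each order $\ge2$ is dense as well.

The quotient (1.1) is a nonnegative convex function of $h$, and

$$\Delta_t(\mu h)=\mu^2\Delta_{\mu t}(h)\qquad(\mu>0).\tag{2.1}$$

We say that $q^\#$ and $\mathrm{Ind}^\#$ exist if $\Delta_t(h)$ has a limit in $[0,\infty]$ for every $h$. For epi convergence we refer to [11]. We shall also use the symmetric quotient

$$S_tf(x;h)=\frac{f(x+th)+f(x-th)-2f(x)}{t^2}=\Delta_t(h)+\Delta_t(-h).$$

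Two known facts are needed.

*Fact 1* ([2, theorem 3.1]). The Dupin indicatrix, defined as the Kuratowski limit of the sets $\{\Delta_t\le\frac12\}$, exists if and only if $q$ exists. In that case $\mathrm{Ind}=\{q\le\frac12\}$.

In particular, Ind is a subspace $L$ precisely when $q=0$ on $L$ and $q=\infty$ elsewhere. If $L=\{0\}$, then $q^\#$ exists and equals $q$, because $q\le\liminf\Delta_t$. The same is true if $L=\mathbb{R}^d$, by [11, theorem 7.17].

*Fact 2* (Minty, Moreau, Attouch; see [11, chapter 12], in particular theorems 12.32 and 12.35). The proximal map $F=(I+\partial f)^{-1}$ is nonexpansive and onto, and it is the gradient of $(f+\frac12|\cdot|^2)^*$. So $DF$ exists almost everywhere as a symmetric matrix with $0\le DF\le I$. The value $F(z)$ is continuous in $(f,z)$, and

$$z\mapsto(x,y^*)=(F(z),z-F(z))$$

is a bi-Lipschitz parametrization of the graph of $\partial f$. The proximal map of $\Delta_t$ is

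$$F_{z,t}(v)=\frac{F(z+tv)-F(z)}{t}.$$

The epi limit $q$ exists if and only if $F_{z,t}$ converges uniformly on the unit ball, and the limit is then the proximal map of $q$. Thus Ind is a subspace $L$ if and only if $F_{z,t}$ converges to the orthogonal projection $P_L$.

The next lemma is the standard category argument of the subject (cf. [5, 6]).

LEMMA 2.1. Let $X$ be a compact metric space, and for $t>0$ let $\Psi_t:\mathcal C\times X\to[0,\infty)$ be continuous. Then the sets

$$\mathcal G_n=\{f:\ \text{for every }p\in X\text{ there is }t<1/n\text{ with }\Psi_t(f,p)<1/n\}$$

are open. If they are dense, then most $f$ satisfy $\liminf_{t\to0^+}\Psi_t(f,p)=0$ for all $p\in X$.

*Proof.* A value of $t$ which serves for $(f,p)$ serves on a neighbourhood of $(f,p)$. Since $X$ is compact, $\mathcal G_n$ is open. The functions in $\bigcap_n\mathcal G_n$ have the stated property. ■

LEMMA 2.2. For most $f\in\mathcal C$, at every point $z=x+y^*$ with $y^*\in\partial f(x)$, each of the following quantities has limit inferior $0$ as $t\to0^+$:

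(a) $\max_{|h|\le1}t\,S_tf(x;h)$;

(b) $\max_{|h|\le1}|\Delta_t(h)-\Delta_t(-h)|$;

(c) $\min_{A}\max_{|v|\le1}|F_{z,t}(v)-Av|$, the minimum being taken over symmetric $A$ with $0\le A\le I$;

(d) $\max_{|v|\le1}|\langle F_{z,t}(v),v-F_{z,t}(v)\rangle|$.

In particular, by (a), most $f$ are differentiable.

*Proof.* All four quantities are continuous in $(f,z)$. By lemma 2.1, applied to balls of integer radius, it suffices to verify each assertion on a dense subset of $\mathcal C$. The first three hold on $\mathcal D$.

For (d) let $f$ be polyhedral. If $(x',y')$ lies in the graph of $\partial f$ and is close enough to $(x,y^*)$, then $\partial f(x')\subset\partial f(x)$ and $\partial f^*(y')\subset\partial f^*(y^*)$. Hence $y^*$ and $y'$ are both subgradients at $x$ and at $x'$, which gives $\langle x'-x,y'-y^*\rangle=0$. So (d) vanishes for small $t$. ■

## 3. THE POINTWISE INDICATRIX

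THEOREM 3.1. For most $f\in\mathcal C$, at every $x\in\mathbb{R}^d$ at least one of the following holds:

(i) $\limsup_{t\to0^+}S_tf(x;h)=\infty$ for every $h\ne0$;

(ii) $\liminf_{t\to0^+}\max_{|h|\le1}S_tf(x;h)=0$.

Moreover, wherever $\mathrm{Ind}^\#$ exists, it is $\{0\}$ or $\mathbb{R}^d$.

The proof rests on a construction in the plane. For a convex function $u$ put

$$\bar Su(x;h)=\limsup_{t\to0^+}S_tu(x;h),\qquad Mu(x;h)=\sup_{t>0}S_tu(x;h).$$

Both are even and positively homogeneous of degree 2 in $h$.

*Definition 3.2.* A point $x$ is *singular* for $u$ if $\bar Su(x;h)=\infty$ for some $h$. The function $u$ is *$\eta$-polyhedral* if, for all $x$ and $h$, either $\bar Su(x;h)=\infty$ or $\bar Su(x;h)\le\eta|h|^2$.

A *pattern* is a convex function $U$ on $\mathbb{R}^2$ such that $\psi=U-\frac12|\cdot|^2$ is bounded. It has *strength* $C$ if

$$MU(\xi;h)\ge Ch_1^2\qquad\text{for every singular point }\xi\text{ and every }h=(h_1,h_2).$$

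For a pattern, $\psi$ is Lipschitz. Indeed, if $p\in\partial U(\xi)$ and $|e|=1$, then

$$\langle p-\xi,e\rangle\le U(\xi+e)-U(\xi)-\langle\xi,e\rangle\le\tfrac12+2\|\psi\|_\infty .$$

We also have

$$\big|S_tU(\xi;h)-|h|^2\big|\le4\|\psi\|_\infty/t^2.\tag{3.1}$$

The following lemma replaces the Hessian of a smooth function by small copies of a pattern. It is essential that the maps $\Phi_i$ are allowed to have derivatives of any rank.

LEMMA 3.3. Let $U=\frac12|\cdot|^2+\psi$ be an $\eta$-polyhedral pattern, let $g\in\mathcal D$, and let $\varepsilon,r>0$. For $i=1,\dots,m$ let $\rho_i:\mathbb{R}^d\to(0,\infty)$ and $\Phi_i:\mathbb{R}^d\to\mathbb{R}^2$ be smooth with bounded first and second derivatives, and let $\rho_i$ be bounded. Suppose that $Q_x(h)=\sum_i\rho_i(x)|D\Phi_i(x)h|^2$ satisfies

$$|\langle\nabla^2g(x)h,h\rangle-Q_x(h)|\le\tfrac{\varepsilon}{2}|h|^2\qquad\text{for all }x,h.\tag{3.2}$$

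Then, for all large $\lambda$, the function

$$g_\lambda=g+\varepsilon|\cdot|^2+\lambda^{-2}\sum_i\rho_i\,\psi(\lambda\Phi_i)$$

is convex. Moreover, for all $x$ and all $h\neq0$, with $\xi_i=\lambda\Phi_i(x)$ and $k_i=D\Phi_i(x)h$:

(a) $\bar Sg_\lambda(x;h)=\infty$ if $\bar SU(\xi_i;k_i)=\infty$ for some $i$, and $\bar Sg_\lambda(x;h)\le\eta Q_x(h)+3\varepsilon|h|^2$ otherwise;

(b) $\sup_{0<t\le r/|h|}S_tg_\lambda(x;h)\ge\rho_i(x)\,MU(\xi_i;k_i)$ for every $i$.

*Proof.* All error terms below are uniform in $x$, $h$, $t$ and $\lambda\ge1$. The function $w_i=\lambda^{-2}\psi(\lambda\Phi_i)$ has supremum norm $O(\lambda^{-2})$ and Lipschitz constant $O(\lambda^{-1})$. Since $\psi$ is Lipschitz, Taylor's formula for $\Phi_i$ gives

$$w_i(x\pm th)=\lambda^{-2}\psi(\xi_i\pm\lambda tk_i)+O(t^2|h|^2/\lambda).$$

Therefore

$$S_tw_i(x;h)=S_{\lambda t}U(\xi_i;k_i)-|k_i|^2+O(|h|^2/\lambda).$$

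In the product formula

$$S_t(\rho_iw_i)=\rho_i\,S_tw_i+w_i\,S_t\rho_i+t^{-2}\sum_\pm\big(\rho_i(x\pm th)-\rho_i(x)\big)\big(w_i(x\pm th)-w_i(x)\big),$$

the last two terms are $O(|h|^2/\lambda)$. Also $S_tg(x;h)=\langle\nabla^2g(x)h,h\rangle+O(t|h|^3)$.

We may decrease $r$, since this only strengthens (b). For small $r$ and large $\lambda$, the estimates above and (3.2) yield

$$\varepsilon|h|^2\le S_tg_\lambda(x;h)-\sum_i\rho_i(x)S_{\lambda t}U(\xi_i;k_i)\le3\varepsilon|h|^2\qquad(0<t\le r/|h|).\tag{3.3}$$

All terms of the sum are nonnegative. So the continuous function $g_\lambda$ is locally midpoint convex, hence convex. Letting $t\to0^+$ in (3.3) gives (a).

Put $s_0=\lambda r/|h|$. By (3.1), for $s\ge s_0$,

$$S_sU(\xi_i;k_i)\le S_{s_0}U(\xi_i;k_i)+8\|\psi\|_\infty|h|^2/(\lambda r)^2 .$$

For large $\lambda$ it follows that

$$\rho_i(x)MU(\xi_i;k_i)\le\rho_i(x)\sup_{s\le s_0}S_sU(\xi_i;k_i)+\varepsilon|h|^2 .$$

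Together with the left inequality in (3.3), this proves (b). ■

PROPOSITION 3.4. For all $C>0$ and $\eta>0$ there is an $\eta$-polyhedral pattern of strength $C$.

*Proof.* Call $C$ admissible if such patterns exist for every $\eta>0$. Let $p$ be the piecewise affine function which interpolates $s^2/2$ at the integers. Then $p(\xi_1)+p(\xi_2)$ is a $0$-polyhedral pattern, and it has strength 1 by (3.1). It therefore suffices to show that $C+\frac12$ is admissible whenever $C\ge1$ is.

(1) Fix $\eta>0$. Choose $\tau\in(0,\frac1{16})$ and $\varepsilon\in(0,\eta/4)$ so small that $\alpha=(1-4\sqrt\tau)\sqrt C$ satisfies

$$\frac{\alpha^2+1}{1+2\varepsilon}\ge C+\frac12.\tag{3.4}$$

Let $\beta$ be smooth and even, with support in $(-\tau,\tau)$ and $\int\beta^2=1$. Put $p_\tau=p*\beta^2$, and let $\zeta$ be a primitive of $\sum_{j\in\mathbb Z}\beta(\cdot-j)$. Then $p_\tau''=(\zeta')^2$, and $p_\tau(s)-s^2/2$ is bounded. Set

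$$g(x)=\tfrac12x_1^2+p_\tau(x_2),\qquad\Phi(x)=(x_1,\zeta(x_2)).$$

We have $\langle\nabla^2g(x)h,h\rangle=|D\Phi(x)h|^2$.

Choose $\eta'>0$ with $\eta'(1+\max(\zeta')^2)\le\varepsilon$, and let $U$ be an $\eta'$-polyhedral pattern of strength $C$. Apply lemma 3.3 with $d=2$, $m=1$ and $\rho_1=1$. Take $\lambda$ so large that also $4\|\psi\|_\infty\lambda^{-2}\le\tau$, and write $V=g_\lambda$. Then $V$ is convex and $4\varepsilon$-polyhedral, and $V-(\frac12+\varepsilon)|\cdot|^2$ is bounded. In particular, $MV(x;h)\ge|h|^2$ everywhere.

(2) We claim that at every singular point $x$ of $V$,

$$MV(x;h)\ge(\alpha h_1+h_2)^2\qquad\text{for all }h.\tag{3.5}$$

Put $\xi=\lambda\Phi(x)$. Suppose first that $\operatorname{dist}(x_2,\mathbb Z)\ge\tau$. Then $D\Phi(x)h=(h_1,0)$. Since $x$ is singular, lemma 3.3(a) gives $\bar SU(\xi;(1,0))=\infty$, and hence $MV(x;h)=\infty$ whenever $h_1\ne0$. If $h_1=0$, then (3.5) follows from $MV(x;h)\ge|h|^2$.

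Now suppose that $\operatorname{dist}(x_2,\mathbb Z)<\tau$. The point $\xi$ is singular for $U$, so lemma 3.3(b) gives

$$MV(x;h)\ge Ch_1^2 .$$

The function $p_\tau''$ has integral 1 over $[x_2-2\tau,x_2+2\tau]$, and therefore

$$p_\tau(x_2+4\tau)+p_\tau(x_2-4\tau)-2p_\tau(x_2)=\int(4\tau-|s|)_+\,p_\tau''(x_2+s)\,ds\ge2\tau .$$

If $h_2\neq0$, the choice $t=4\tau/|h_2|$ now shows that

$$MV(x;h)\ge\frac{2\tau-4\|\psi\|_\infty\lambda^{-2}}{t^2}\ge\frac{h_2^2}{16\tau}.$$

The two lower bounds give

$$|\alpha h_1+h_2|\le(1-4\sqrt\tau)\sqrt{MV(x;h)}+4\sqrt\tau\sqrt{MV(x;h)},$$

which is (3.5).

(3) Let $R$ be a rotation of the plane with $\langle(\alpha,1),Rh\rangle=\sqrt{\alpha^2+1}\,h_1$ for all $h$. Then $(1+2\varepsilon)^{-1}V\circ R$ is an $\eta$-polyhedral pattern. By (3.4) and (3.5), it has strength $C+\frac12$. ■

*Remark.* The function $V$ arises from $\frac12x_1^2+p(x_2)$ by opening each horizontal edge into a thin strip and filling the strip with the old pattern. Between the strips only vertical edges remain. The old strength controls the nearly horizontal directions, and the quadratic growth of $V$ controls the vertical one. The rotation adds these two contributions.

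*Proof of theorem 3.1.* (1) Fix $j\in\{1,\dots,d\}$ and $N\in\mathbb N$. We apply lemma 2.1 to

$$X=\{(x,h):|x|\le N,\ |h|=1,\ h_j^2\ge1/d\},$$

$$\Psi_t(f,x,h)=\min\Big\{\max_{|k|\le1}S_tf(x;k),\ \frac1{1+S_tf(x;h)}\Big\}.$$

To prove that $\mathcal G_n$ is dense, let $g\in\mathcal D$ and $0<\varepsilon<1/(5dn)$.

The Hessians of $g$ lie in a compact set of positive semidefinite matrices. Take a finite smooth partition of unity $(\chi_\nu)$ on this set, with $\chi_\nu$ supported within distance $\varepsilon/4$, in the operator norm, of a positive semidefinite matrix $A_\nu$. Then $\sum_\nu\chi_\nu(\nabla^2g)A_\nu$ differs from $\nabla^2g$ by at most $\varepsilon/4$. Diagonalizing the $A_\nu$, we obtain finitely many vectors $a_i$ and smooth functions $\varrho_i\ge0$, bounded together with their derivatives, such that

$$\Big|\langle\nabla^2g(x)h,h\rangle-\sum_i\varrho_i(x)\langle a_i,h\rangle^2\Big|\le\tfrac\varepsilon4|h|^2 .$$

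So for small $\kappa>0$, condition (3.2) holds with

$$\rho_i=\varrho_i+\kappa,\qquad\Phi_i(x)=(\kappa x_j,\langle a_i,x\rangle).$$

Choose $\eta>0$ with $\eta Q_x(h)\le\varepsilon|h|^2$ for all $x,h$. By proposition 3.4 there is an $\eta$-polyhedral pattern $U$ of strength $C>dn/\kappa^3$. Form $g_\lambda$ as in lemma 3.3, with $r<1/n$, and let $(x,h)\in X$.

If $x$ is singular for $g_\lambda$, then some $\xi_i$ is singular for $U$, and lemma 3.3(b) gives

$$\sup_{t\le r}S_tg_\lambda(x;h)\ge\kappa\,C(\kappa h_j)^2>n.$$

If $x$ is not singular, then $\bar Sg_\lambda(x;k)\le4\varepsilon|k|^2$ for all $k$. Apply this to the vertices of the cube $[-1,1]^d$. Since $S_tg_\lambda(x;\cdot)$ is convex, we get $\max_{|k|\le1}S_tg_\lambda(x;k)\le5d\varepsilon<1/n$ for all small $t$.

In either case $\Psi_t<1/n$ for some $t<1/n$, so $g_\lambda\in\mathcal G_n$. As $\lambda\to\infty$, $g_\lambda$ tends uniformly to $g+\varepsilon|\cdot|^2$. Since $\varepsilon$ can be arbitrarily small, $\mathcal G_n$ is dense.

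Taking all $j$ and $N$, we conclude that most $f$ satisfy $\liminf_{t\to0^+}\Psi_t(f,x,h)=0$ for all $x$ and all unit vectors $h$. If (ii) fails at $x$, this gives (i).

(2) Suppose in addition that $f$ satisfies lemma 2.2 and that $q^\#$ exists at $x$. In case (ii), $q^\#$ vanishes on the unit ball, hence everywhere by (2.1). In case (i), $q^\#(h)+q^\#(-h)=\infty$ for every unit vector $h$. By lemma 2.2(b), it is impossible that just one of these two values is infinite. So $\mathrm{Ind}^\#=\{0\}$. ■

## 4. THE DUPIN INDICATRIX

For the epi limit, the intermediate dimensions excluded by theorem 3.1 all appear.

THEOREM 4.1. Most $f\in\mathcal C$ have the following properties.

(1) Wherever Ind exists, it is a linear subspace. If this subspace is not $\mathbb{R}^d$, then statement (i) of theorem 3.1 holds at the point.

(2) For each $k\in\{0,\dots,d\}$, the points at which Ind exists and has dimension $k$ have positive $d$-dimensional Hausdorff measure in every nonempty open subset of the graph of $\partial f$.

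(3) For every linear subspace $L$, there is a dense set of points $x$ at which both indicatrices exist and $\mathrm{Ind}=L$. At these points $\mathrm{Ind}^\#=\{0\}$, unless $L=\mathbb{R}^d$.

The exceptional set of functions in (3) does not depend on $L$. For the proof, let $P$ be an orthogonal projection and put

$$\omega(z,t,P)=\max_{|v|\le1}|F_{z,t}(v)-Pv|.$$

Writing $\|\cdot\|$ for the operator norm, we have

$$|\omega(z,t,P)-\omega(z',t,P')|\le\frac{2|z-z'|}{t}+\|P-P'\|,\qquad\omega(z,t,P)\le\frac rt\,\omega(z,r,P)\quad(t\le r).\tag{4.1}$$

The first lemma is a form of the familiar principle that gradients cannot oscillate much about an extreme point of their range (cf. [12]).

LEMMA 4.2. For every $\varepsilon\in(0,\frac12)$ there is $\theta=\theta(d,\varepsilon)>0$ with the following property. If $f\in\mathcal C$ and $\omega(z',r',P)\le\theta$, then the points $\tilde z$ which satisfy

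$$|\tilde z-z'|<\varepsilon r',\qquad\omega(\tilde z,t,P)\le\varepsilon\quad(0<t\le r'/2)$$

form a set of positive Lebesgue measure.

*Proof.* Let $B$ be the unit ball and $G=F_{z',r'}-P$. Here $c$ denotes constants depending only on $d$. For symmetric $A$ with $0\le A\le I$ we have $\operatorname{tr}A^2\le\operatorname{tr}A$, and so

$$\|A-P\|^2\le\operatorname{tr}(A-P)^2\le\operatorname{tr}\big((I-2P)(A-P)\big).$$

Hence, by the divergence theorem,

$$\int_B\|DG\|^2\le\int_B\operatorname{div}\big((I-2P)G\big)\le c\theta.$$

The Hardy–Littlewood maximal function of $1_B\|DG\|^2$ therefore exceeds $\sqrt\theta$ only on a set of measure at most $c\sqrt\theta$. For small $\theta$, this is less than the measure of $\varepsilon B$.

Let $v\in\varepsilon B$ lie outside this set, and let $t\le\frac12$. Since $\|DG\|\le1$, the mean of $\|DG\|^{2d}$ over $v+tB$ is at most $\sqrt\theta$. Morrey's inequality gives $|G(v')-G(v)|\le c\,t\,\theta^{1/(4d)}$ for $v'\in v+tB$. For small $\theta$, the points $\tilde z=z'+r'v$ are thus as required. ■

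LEMMA 4.3. Most $f\in\mathcal C$ have the following property. For every $z\in\mathbb{R}^d$, every orthogonal projection $P$ and every $\varepsilon>0$, there are $r\in(0,\varepsilon)$ and a set of positive measure of points $\tilde z$ such that

$$|\tilde z-z|<\varepsilon r,\qquad\omega(\tilde z,t,P)\le\omega(z,r,P)+\varepsilon\quad(0<t\le r),$$

and such that $\omega(\tilde z,t,P)\le\varepsilon$ for all sufficiently small $t$.

*Proof.* By (4.1) it suffices to consider countably many $P$, so we fix one.

(1) Let $\mathcal H_n$ be the set of all $f$ such that, for each $z$ with $|z|\le n$, there are $z'$ and $0<r'<r<1/n$ with

$$|z'-z|<\frac rn,\qquad\omega(z',r',P)<\frac1n,\qquad\max_{r'\le t\le r}\omega(z',t,P)<\omega(z,r,P)+\frac1n.\tag{4.2}$$

As in lemma 2.1, this set is open.

To prove that it is dense, start with a strongly convex $f\in\mathcal D$, and put $u=(f+\frac12|\cdot|^2)^*$. The Hessian $A=\nabla^2u=DF$ is uniformly continuous, and $\sigma I\le A\le(1-\sigma)I$ for some $\sigma\in(0,\frac1{4n})$. Put $P'=\sigma I+(1-2\sigma)P$. Choose $r<1/n$ such that $\|A(a)-A(b)\|\le\sigma/4$ whenever $|a-b|\le2r$. Choose a finite set $Z$ such that every $z$ with $|z|\le n$ is at distance less than $r/n$ from some $z'\in Z$. Now define

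$$\tilde u(a)=u(a)+\tfrac12\sum_{z'\in Z}\chi(|a-z'|)\,\langle(P'-A(z'))(a-z'),a-z'\rangle .$$

Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,r']$, and $\chi=0$ on $[r'',\infty)$. The number $r''<r$ is so small that the summands have disjoint supports. By taking $r'\ll r''$ and letting $\chi$ vary slowly as a function of $\log s$, we make $|s\chi'(s)|+|s^2\chi''(s)|$ uniformly as small as we like.

With such a choice, $\nabla^2\tilde u(a)$ lies within $\sigma/2$ of the segment from $A(a)$ to $P'$. Its eigenvalues are therefore in $[\sigma/2,1-\sigma/2]$. So $\tilde f=\tilde u^*-\frac12|\cdot|^2$ belongs to $\mathcal C$ and has proximal map $\nabla\tilde u$. Moreover $|\tilde f-f|\le(r'')^2$ and $|\nabla\tilde u-F|=O(r'')$.

Write $\tilde\omega$ for the quantity $\omega$ of $\tilde f$, and let $z,z'$ be as above. Integrating the Hessians along segments, we find for small $r''$ that

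$$\tilde\omega(z',r',P)\le2\sigma,\qquad\tilde\omega(z',t,P)\le\|A(z)-P\|+2\sigma\quad(t\le r),\qquad\tilde\omega(z,r,P)\ge\|A(z)-P\|-\sigma .$$

Thus $\tilde f\in\mathcal H_n$, and $\mathcal H_n$ is dense.

(2) Let $f\in\bigcap_n\mathcal H_n$, and let $z$ and $\varepsilon<1$ be given. Put $\varepsilon_0=\varepsilon/8$, and choose $n\ge|z|$ with $1/n\le\min\{\varepsilon_0,\theta(d,\varepsilon_0)\}$. Take $z',r',r$ from (4.2), and let $\tilde z$ be any of the points which lemma 4.2 provides for $\varepsilon_0$. Then $|\tilde z-z|<2\varepsilon_0r$. By lemma 4.2, (4.1) and (4.2),

$$\omega(\tilde z,t,P)\le\begin{cases}\varepsilon_0,&0<t\le r'/2,\\ 6\varepsilon_0,&r'/2\le t\le r',\\ \omega(z,r,P)+3\varepsilon_0,&r'\le t\le r.\end{cases}$$

This proves the lemma. ■

*Proof of theorem 4.1.* Let $f$ satisfy lemma 2.2, theorem 3.1 and lemma 4.3.

(1) If Ind exists, then $F_{z,t}$ converges. By lemma 2.2(c) the limit is a symmetric linear map $A$, and by lemma 2.2(d) we have $A=A^2$. So $A=P_L$ for some subspace $L$, and $\mathrm{Ind}=L$. If (ii) of theorem 3.1 holds at the point, then $q=0$, i.e. $L=\mathbb{R}^d$. For every other $L$, (i) must hold.

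(2) Apply lemma 4.3 with an arbitrary $z$, a projection $P$ of rank $k$, and a small $\varepsilon<1$. At almost all of the resulting points $\tilde z$, the map $F$ is differentiable, so Ind exists there. By (1) it is a subspace $L$, and $\|P_L-P\|\le\varepsilon<1$ forces $\dim L=k$. The parametrization in fact 2 transfers this to the graph of $\partial f$.

(3) Let first $L\ne\mathbb{R}^d$. We shall approach $L$ through subspaces which eventually avoid each fixed direction. Choose an orthonormal basis $b_0,\dots,b_{d-1}$ with $b_0\perp L$. For $0\le\tau\le1$ put

$$\nu(\tau)=\sum_{i=0}^{d-1}\tau^ib_i,\qquad L(\tau)=\{v-\langle\nu(\tau),v\rangle b_0:\ v\in L\}.$$

Then $L(0)=L$, $L(\tau)\perp\nu(\tau)$, and $P_{L(\tau)}$ is smooth in $\tau$. For $j\ge1$ let

$$\tau_j=1/\log(j+2),\qquad P_j=P_{L(\tau_j)},\qquad\nu_j=\nu(\tau_j)/|\nu(\tau_j)|.$$

We have $P_j\to P_L$, $\|P_j-P_{j-1}\|=O(1/j)$ and $P_j\nu_j=0$. For $h\ne0$, $\langle\nu(\tau),h\rangle$ is a nonzero polynomial in $\tau$, whence

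$$\sqrt j\,|\langle\nu_j,h\rangle|\to\infty.\tag{4.3}$$

Start with any $z_0$ and any $\varepsilon_1\in(0,1)$. Inductively, apply lemma 4.3 to $z_{j-1}$, $P_j$, $\varepsilon_j$, and obtain a point $z_j$ and a radius $r_j<\varepsilon_j$. For $j\ge2$ we take $\varepsilon_j\le\min\{1/j,r_{j-1}/2\}$, and so small that $\omega(z_{j-1},t,P_{j-1})\le\varepsilon_{j-1}$ for $t\le\varepsilon_j$.

The points $z_j$ converge to a point $z$, with $|z-z_j|\le2r_{j+1}/(j+1)$. For $j\ge2$ and $r_{j+1}\le t\le r_j$, (4.1) gives

$$\omega(z,t,P_j)\le\frac4j+\omega(z_{j-1},r_j,P_j)+\varepsilon_j\le\frac4j+\varepsilon_{j-1}+\|P_j-P_{j-1}\|+\varepsilon_j\le\frac cj,\tag{4.4}$$

with $c$ independent of $j$. Hence $F_{z,t}\to P_L$, and $\mathrm{Ind}=L$ at $x=F(z)$.

It remains to find $q^\#$ at $x$. Let $r_{j+1}\le t\le r_j$, $v=\pm\nu_j$ and $a=F_{z,t}(v)$. Then $v-a\in\partial\Delta_t(a)$, and $|a|\le c/j$ by (4.4). Since $\Delta_t(a)\ge0$, we have $\Delta_t(k)\ge\langle v-a,k-a\rangle$ for all $k$. With the appropriate sign this gives

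$$\Delta_t(k)\ge|\langle\nu_j,k\rangle|-\frac cj(|k|+1).$$

Every small $s>0$ lies in some interval $[r_{j+1}/\sqrt{j+1},\,r_j/\sqrt j]$, and $j\to\infty$ as $s\to0^+$. So $s=t/\mu$ with $r_{j+1}\le t\le r_j$ and $\sqrt j\le\mu\le\sqrt{j+1}$. For a unit vector $h$, (2.1) now yields

$$\Delta_s(h)=\mu^2\Delta_t(h/\mu)\ge\sqrt j\,|\langle\nu_j,h\rangle|-4c .$$

By (4.3), $\Delta_s(h)\to\infty$. Thus $\mathrm{Ind}^\#$ exists at $x$ and equals $\{0\}$.

For $L=\mathbb{R}^d$, the same construction with $P_j=I$ gives $\mathrm{Ind}=\mathbb{R}^d$, and then $\mathrm{Ind}^\#=\mathbb{R}^d$.

In both cases $|z-z_0|<2\varepsilon_1$. Since $F$ is continuous and onto, the points $x$ so obtained are dense. ■

*Remark 1.* By Alexandrov's theorem, $q$ is finite at almost every $x$, so that $\mathrm{Ind}=\mathbb{R}^d$ there. This is why (2) is stated on the graph of $\partial f$. The cases $k=d$ and $k=0$ correspond to the results for surfaces in [6] and [8, 9].

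*Remark 2.* For $0<\dim L<d$, statement (3) produces the phenomenon of [2, example 5.3] in an extreme form. Both second derivatives exist, and $q(h)=0$ while $q^\#(h)=\infty$ for every $h\in L\setminus\{0\}$.

## 5. CONSEQUENCES

We first return to the sufficient condition for the existence of the Dupin indicatrix given in [3]. With

$$\underline D^2f(h)=\liminf_{t\to0^+,\,h'\to h}\Delta_t(h'),\qquad\bar f''(h)=\limsup_{t\to0^+}\Delta_t(h),$$

it reads

$$\underline D^2f=\operatorname{cl}\bar f'',\tag{5.1}$$

where cl denotes the lower semicontinuous hull. An example in [2] shows that (5.1) is not necessary. For a typical function, it detects only the two trivial indicatrices.

PROPOSITION 5.1. For most $f\in\mathcal C$, the following are equivalent at every point:

(a) condition (5.1) holds;

(b) $q$ and $q^\#$ exist and are equal;

(c) Ind exists and is $\{0\}$ or $\mathbb{R}^d$.

*Proof.* By [2, propositions 4.1 and 4.2], condition (5.1) implies that $q$ exists, and it implies (b) if the domain of $q$ is a subspace. So (a) implies (b), by theorem 4.1(1). Conversely, (b) implies (a) because $q$ is lower semicontinuous. Theorem 3.1 shows that (b) implies (c), and the converse was noted after fact 1. ■

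*Remark.* By [2, proposition 4.3], the sets $(\partial_\varepsilon f(x)-y^*)/\sqrt{2\varepsilon}$, where $\partial_\varepsilon f$ is the $\varepsilon$-subdifferential, converge exactly when Ind exists. Their limit is the polar of Ind. So for most $f$, the limits which occur are precisely the linear subspaces of $\mathbb{R}^d$.

We now pass to closed surfaces. The space of convex bodies carries the Hausdorff metric.

PROPOSITION 5.2. For most convex bodies $K\subset\mathbb{R}^{d+1}$, the following hold at every point $p\in\partial K$.

(1) If some normal section has finite upper curvature on both sides of $p$, then the lower curvature at $p$ is $0$ in every tangent direction.

(2) If the curvature at $p$ exists in $[0,\infty]$ in every tangent direction, then it is $0$ in all directions or $\infty$ in all directions.

*Proof.* Choose one of the $2(d+1)$ signed coordinate directions as the vertical one, and choose an open ball $B\subset\mathbb{R}^d$ with rational centre and radius. The bodies whose projection contains $\bar B$ in its interior form an open set $\mathcal O$. For $K\in\mathcal O$, let $f_K$ be the convex function describing the lower boundary. Its restriction to $\bar B$ depends continuously on $K$.

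Call $K\in\mathcal O$ good if $f_K$ satisfies the alternative of theorem 3.1 and the assertion of lemma 2.2(b) at all $x\in B$ and $y^*\in\partial f_K(x)$. The good bodies form a $G_\delta$ set, by the argument of lemma 2.1 on compact subsets of $B$. For (b) one uses here that subgradients of a convergent sequence of convex functions are locally bounded and cluster at subgradients of the limit.

The good bodies are also dense in $\mathcal O$. Given $K\in\mathcal O$, let $f\in\mathcal C$ be the supremum of the affine functions supporting $f_K$ at points of $\bar B$. Choose $g\in\mathcal C$ satisfying lemma 2.2 and theorem 3.1, with $f-\varepsilon<g<f$ on the projection of $K$. Let $K_\varepsilon$ be the outer parallel body at distance $\varepsilon$. Then $K_\varepsilon\cap\operatorname{epi}g$ lies between $K$ and $K_\varepsilon$, and its lower boundary over $B$ is the graph of $g$.

Thus most bodies are good for each of the countably many sets $\mathcal O$ to which they belong. By [5], most bodies also have a $C^1$ boundary. Every boundary point of such a body has the form $p=(x,f_K(x))$, with $x\in B$, in one of these charts.

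Put $y^*=\nabla f_K(x)$. Near $p$, the normal section in the tangent direction $(h,\langle y^*,h\rangle)$ consists of points

$$p+t\,(h,\langle y^*,h\rangle)+\sigma(t)\,(-y^*,1).$$

Since these lie on the graph of the $C^1$ function $f_K$, we get

$$t^2\Delta_t(h)=\sigma(t)\big(1+|y^*|^2+o(1)\big)\qquad(t\to0^+).$$

So the lower and upper curvatures in this direction are $\liminf\Delta_t(h)$ and $\limsup\Delta_t(h)$, multiplied by the same positive factor. Statement (1) is now the alternative of theorem 3.1, and (2) follows as in part (2) of the proof of that theorem. ■

## 6. EXAMPLES

Two examples show that the alternative in theorem 3.1 cannot be sharpened in the obvious ways.

*Example 6.1.* The symmetric quotient in (i) cannot be replaced by $\Delta_t$. Let $d=1$, and let $f$ be differentiable and satisfy theorem 4.1. Choose $a<b$ with $\mathrm{Ind}^\#=\{0\}$ at $a$ and $\mathrm{Ind}^\#=\mathbb{R}$ at $b$. The continuous function $f'(s)-s$ cannot attain its maximum over $[a,b]$ at $a$ or at $b$. At an interior maximum point $x$ we have, for small $s>0$,

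$$f'(x+s)-f'(x)\le s\le f'(x)-f'(x-s).$$

Integration gives $\Delta_t(1)\le\frac12\le\Delta_t(-1)$ for small $t$. So (ii) fails at $x$, although $\Delta_t(1)$ stays bounded. Related one-sided phenomena are studied in [7].

*Example 6.2.* The limit inferior in (ii) cannot be replaced by a limit. Let $d\ge2$, and let $\ell$ be the first coordinate axis. The functions $g+\varepsilon|x_2|$, with $g\in\mathcal C$ and $\varepsilon>0$, are dense in $\mathcal C$, and their symmetric quotients in the direction $e_2$ tend to $\infty$ at every point of $\ell$. By lemma 2.1, most $f$ therefore satisfy $\bar Sf(x;e_2)=\infty$ for all $x\in\ell$.

On the other hand, $f|_\ell$ is twice differentiable at almost every $x\in\ell$, so (i) fails at these points. By theorem 3.1, $\max_{|h|\le1}S_tf(x;h)$ has limit inferior $0$ there, while its limit superior is $\infty$.
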